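# A Short Generalization Analysis for Game-Theoretic Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic machine learning (GTML) optimizes a mechanism, such as a sponsored search auction, against a learned Markov model of the agents who respond to it. Li et al. (2015) bounded its generalization error using a perturbation theorem for Markov chains, a Hoeffding inequality for Markov chains, and independent blocks for mixing sequences. We give a short proof of their total error bound that uses none of these tools. First, we decompose the error by linear algebra. Second, we treat parametric and non-parametric behavior learning by one likelihood comparison. Third, we control every random term by one lemma, which sorts the inputs of a chain by the state they meet. The proof needs no mixing rate, and it replaces the polynomial tail of the original bound by an exponential one.

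## 1 Introduction

In Internet applications such as sponsored search, a *platform* uses a mechanism to match randomly arriving *users* with self-interested *agents*. The agents see signals about their performance and revise their behavior, so a new mechanism changes the data on which it will be judged. GTML (He et al. 2013) addresses this by learning a Markov model of the agents and then optimizing the mechanism on simulated behavior. The main theorem of Li et al. (2015), their *total error bound*, gives a generalization guarantee for this procedure.

The difficulty is that the data are dependent. The relevant earlier techniques are of three types.

- **Mixing.** Yu (1994) compares a mixing sequence with independent blocks, and Tian et al. (2014) apply this to agent behavior prediction. Li et al. combine blocking and symmetrization with the perturbation bound of Mitrophanov (2005), the inequality of Glynn and Ormoneit (2002), and separate analyses of two behavior estimators. We know of no other proof of their theorem. Their supplement is not in the arXiv version, so our comparison rests on the outline in their paper.
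- **Regeneration.** Adamczak (2008) and Bertail and Portier (2019) split a chain at regeneration times. This covers general state spaces, but requires control of block lengths and stronger empirical process inequalities.
- **Arrays.** Billingsley (1961) generates a finite chain from an array of independent variables, with one row per state. Wolfer and Kontorovich (2021) combine this with a union bound over visit counts to estimate a transition matrix. They control the counts by a separate spectral concentration inequality.

In this paper we follow the third approach, with the users placed in the array. A trajectory of length $T$ on $n$ states is then a rearrangement of one of at most $(T+1)^n$ samples, each consisting of independent points. Ordinary symmetrization applies to each sample. The resulting lemma also controls the visit counts, so no other concentration inequality is needed.

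The remaining ingredients are classical too: symmetrization (Pollard 1990), the condition number of a finite chain (Schweitzer 1968), and the comparison of a maximum likelihood estimate with the truth (van de Geer 2000). The split into behavior error and mechanism error is due to Li et al. Our contribution is to show that these elementary steps prove the whole theorem. Apart from Jensen's and Markov's inequalities, the only result we import is Pinsker's inequality.

## 2 GTML Framework

In this section we recall the model of Li et al. Table 1 collects the notation.

### 2.1 Mechanisms in Internet Applications

The mechanisms form a metric space $(\mathcal A,d_{\mathcal A})$ with finite covering numbers $\mathcal N_{d_{\mathcal A}}(\delta,\mathcal A)$. The behavior space $\mathcal B$ and the signal space $\mathcal H$ are finite. At time $t$ the agents have behavior profile $b_t$, and a user $u_t\sim\mu$ arrives independently of $b_t$ and the past. Mechanism $a$ emits the signal $h_t=sig(a,b_t,u_t)$ and incurs the loss $L(a,b_t,u_t)\in[-K,0]$. We write $L\circ\mathcal A=\{L(a,\cdot,\cdot):a\in\mathcal A\}$.

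### 2.2 Markov Agent Behavior Model

A behavior model $M$ draws $b_{t+1}$ from $M_{h_t}(b_t,\cdot)$. The true model is $M^*$. Under $a$ and $M$, the profiles form a finite Markov chain. Its transition matrix and mean loss are

$$P_{a,M}(b,b')=\mathbb E_u\,M_{sig(a,b,u)}(b,b'),\qquad \ell_a(b)=\mathbb E_u\,L(a,b,u).$$

Distributions are row vectors, and $\|\cdot\|$ is the $\ell_1$ (total variation) norm. We put $\|M-M'\|_\infty=\max_{b,h}\|M_h(b,\cdot)-M'_h(b,\cdot)\|$.

### 2.3 Bi-Level Empirical Risk Minimization

*Behavior learning* observes $T_1$ triples $(b_t,h_t,b_{t+1})$ generated by $M^*$ under a fixed mechanism. It returns a maximizer $\hat M=\hat M_{T_1}$ of $\sum_t\log M_{h_t}(b_t,b_{t+1})$ over a model class. The parametric method uses a truncated Gaussian family. The non-parametric method uses conditional frequencies, which maximize the likelihood over all models. Its unvisited rows may be any distributions.

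*Mechanism learning* uses $T_2$ fresh users and $\delta$-sample sharing. A set $G\subseteq\mathcal A$ of $m$ representatives is fixed in advance, and each $a$ is assigned some $g(a)\in G$ with $d_{\mathcal A}(a,g(a))\le\delta$. A smallest cover gives $m=\mathcal N_{d_{\mathcal A}}(\delta,\mathcal A)$. For each $g\in G$, one simulates a trajectory $(b_t^g)$ using $g$, $\hat M$ and these users. The learned mechanism $\hat a$ minimizes

$$\mathcal R_{T_2}(a)=\frac1{T_2}\sum_{t=1}^{T_2}L\big(a,b_t^{g(a)},u_t\big).$$

All initial distributions are arbitrary. As usual, we take the stated optimizers to exist and suprema to be measurable.

## 3 Generalization Analysis for GTML

In this section we decompose the generalization error, bound its parts, and combine the bounds. All proofs are in the supplemental materials below. We make three assumptions.

- **(A1)** The model class contains $M^*$, and the Markov chain of observed triples is irreducible on $\mathcal Z=\{(b,h,b'):M^*_h(b,b')>0\}$.
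- **(A2)** Each $P_{a,M^*}$ has a unique stationary distribution $\nu_a$.
- **(A3)** $\|\nu_a-\nu_{a'}\|\le\alpha\,d_{\mathcal A}(a,a')$ for all $a,a'$.

The realizability and ergodicity conditions of Li et al. imply (A1) and (A2). They impose the Lipschitz condition on the learned models, and Theorem 3.4 covers that version as well.

Since $u_t$ is independent of $b_t$, the stationary law of $(b_t,u_t)$ is $\nu_a\otimes\mu$. Distances between these laws therefore equal those in (A3), and the risk is $\mathcal R(a,M^*)=\nu_a\ell_a$. If $a^*$ minimizes the risk, the *generalization error* is $\mathcal R(\hat a,M^*)-\mathcal R(a^*,M^*)$.

Let $p_g$ be the empirical distribution of $b_1^g,\dots,b_{T_2}^g$, and define

$$\Delta=\|\hat M-M^*\|_\infty,\qquad E_{\rm sim}=\max_{g\in G}\|p_g-p_gP_{g,\hat M}\|,$$

$$E_{\rm usr}=\max_{g\in G}\ \sup_{a\in\mathcal A}\Big|\frac1{T_2}\sum_{t=1}^{T_2}L(a,b_t^g,u_t)-p_g\ell_a\Big|.$$

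A distribution that barely moves in one step is close to the stationary one. This lets us compare $p_g$ directly with the true stationary distribution.

**Theorem 3.1.** *Under (A2) and (A3), there is a constant $\kappa\ge1$, depending only on the matrices $P_{g,M^*}$ for $g\in G$, such that*

$$\mathcal R(\hat a,M^*)-\mathcal R(a^*,M^*)\le K\alpha\delta+K\kappa(\Delta+E_{\rm sim})+2E_{\rm usr}.$$

Below, $c>0$ and the constants in $O(\cdot)$ may depend on the problem and on the accuracy parameters. They do not depend on $T_1$, $T_2$ or the data.

### 3.1 Error Bound for Behavior Learning

Both estimators fit the observed triples at least as well as $M^*$ does. We use no other property of them.

**Theorem 3.2.** *Under (A1), for both the parametric and the non-parametric method and every $\eta>0$,*

$$\Pr(\Delta\ge\eta)=O(e^{-cT_1}).$$

### 3.2 Error Bound for Mechanism Learning

For a function class $\mathcal F$, consider the least number of vectors in $\mathbb R^T$ needed to approximate every $(f(z_1),\dots,f(z_T))$, $f\in\mathcal F$, within $r$ in the norm $\|\cdot\|/T$. The covering number $\mathcal N_1(r,\mathcal F,T)$ is its maximum over $z_1,\dots,z_T$. Sorting the users by the profile they meet gives the following bounds.

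**Theorem 3.3.** *For every $\eta>0$, conditionally on any learned model $\hat M$,*

$$\Pr(E_{\rm usr}\ge\eta)\le 2m\,(T_2+1)^{|\mathcal B|}\,\mathcal N_1(\eta/4,L\circ\mathcal A,T_2)\,e^{-T_2\eta^2/(8K^2)},$$

*and $\Pr(E_{\rm sim}\ge\eta)=O(m\,e^{-cT_2})$, with constants depending only on $|\mathcal B|$ and $\eta$.*

*Remark 1.* The learned chains need not be ergodic. The price is the factor $(T_2+1)^{|\mathcal B|}$, which the exponential absorbs. We do not claim better numerical values than blocking gives at small $T_2$.

### 3.3 The Total Error Bound

The three preceding theorems give the main result.

**Theorem 3.4.** *Assume (A1)–(A3). Let $\epsilon>0$ and $\delta\in(0,\epsilon/(K\alpha))$, and put $\theta=\epsilon-K\alpha\delta$. Then*

$$\Pr\big(\mathcal R(\hat a,M^*)-\mathcal R(a^*,M^*)\ge\epsilon\big)\le O(e^{-cT_1})+O\big(m\,\mathcal N_1(\theta/16,L\circ\mathcal A,T_2)\,e^{-cT_2}\big).\tag{1}$$

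*In particular, for $m=\mathcal N_{d_{\mathcal A}}(\delta,\mathcal A)$ and all $0<s<\gamma$, this probability is at most*

$$O(e^{-cT_1})+O\Big(\mathcal N_{d_{\mathcal A}}(\delta,\mathcal A)\Big(\mathcal N_1(\theta/16,L\circ\mathcal A,T_2)\,e^{-T_2^{s/(1+s)}}+T_2^{\frac{s-\gamma}{1+s}}\Big)\Big).\tag{2}$$

*The same conclusions hold if (A3) is imposed on the stationary distributions under the learned models $\hat M_{T_1}$, almost surely for all large $T_1$, instead of under $M^*$.*

Bound (2) is the total error bound of Li et al., in which $\gamma$ is the exponent of an assumed algebraic mixing rate. Bound (1) shows that this assumption and the polynomial term can both be dropped.

*Remark 2.* Four conventions are implicit in the original statement. Section E shows that the last three are forced.

1. Li et al. abbreviate $e^{-cT_1}$ to $e^{-T_1}$ when they put their explicit bounds in $O$-notation.
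2. In the same way, they abbreviate the covering radius $(\epsilon-K\alpha\delta)/16$ to $\epsilon$.
3. They do not specify the normalization of total variation. With $\|\cdot\|$ we obtain their whole range of $\delta$. With $\frac12\|\cdot\|$, one must replace $\alpha$ by $2\alpha$, which is also what the factor 2 in their decomposition gives.
4. Their analysis uses the samples generated by the centers of a cover, so the representatives are not fitted to the user sample.

*Remark 3.* Suppose that $\sum_{n\ge0}\max_b\|P_{a,M^*}^n(b,\cdot)-\nu_a\|$ is bounded uniformly in $a$. The identity $p-\nu=\sum_{n\ge0}(p-pP)P^n$ then gives a single $\kappa$ for all mechanisms. In this case the constants do not depend on $G$, and the $m$ representatives may be chosen after seeing $\hat M$.

### 3.4 Application to Sponsored Search Auctions

Any polynomial covering number is absorbed by the exponential in (1).

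**Corollary 3.5.** *In the setting of Theorem 3.4, suppose that $\mathcal N_1(r,L\circ\mathcal A,T)$ grows at most polynomially in $T$ for each $r>0$. Then the probability in (1) is $O(e^{-cT_1})+O(e^{-cT_2})$.*

For generalized second-price auctions whose reserve price functions have pseudo-dimension $D$, Li et al. bound the covering number on each of finitely many cells by $(eTK/r)^{16|\mathcal B|D}$, for $T>4|\mathcal B|D$. That estimate is separate from the main theorem, and we do not reprove it. With it, the corollary applies to these auctions.

## 4 Conclusion and Future Work

We have derived the total error bound for GTML from one sorting lemma, one fact of linear algebra and one likelihood comparison. The argument relies on the finiteness of the behavior space, which is part of the model. It would be interesting to find an equally short argument for continuous behaviors.

| Notation | Meaning |
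|---|---|
| $M^*$, $\hat M$ | true and learned behavior models |
| $P_{a,M}$ | transition matrix of the profiles |
| $\nu_a$, $\ell_a$ | true stationary distribution and mean loss under $a$ |
| $G$, $m$ | set of representatives and its size |
| $p_g$ | empirical distribution of the profiles simulated under $g$ |
| $\Delta$ | behavior learning error |
| $E_{\rm sim}$, $E_{\rm usr}$ | simulation and user parts of the mechanism learning error |

Table 1: Notations

## Supplemental Materials

### A Two Lemmas

**Lemma A.1 (sorting).** *Let $\mathcal X$ be finite, let $\xi_1,\xi_2,\dots$ be i.i.d. and independent of $x_1\in\mathcal X$, and let $x_{t+1}=\phi(x_t,\xi_t)\in\mathcal X$. Let $\mathcal F$ be a class of functions $f(x,\xi)$ with values in a common interval of length $K$, and put $\bar f(x)=\mathbb Ef(x,\xi_1)$. Then for every $\eta>0$,*

$$\Pr\Big(\sup_{f\in\mathcal F}\Big|\sum_{t=1}^T\big(f(x_t,\xi_t)-\bar f(x_t)\big)\Big|\ge T\eta\Big)\le2(T+1)^{|\mathcal X|}\,\mathcal N_1(\eta/4,\mathcal F,T)\,e^{-T\eta^2/(8K^2)}.$$

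*Proof.* Take an array $(\xi_{x,j})_{x\in\mathcal X,\,j\ge1}$ of independent copies of $\xi_1$, independent of $x_1$. Use $\xi_{x,j}$ as the input at the $j$-th visit to $x$. This does not change the joint law of states and inputs, because along any prescribed state sequence the inputs are $T$ distinct prescribed entries of the array.

If each $x$ is visited $n_x$ times, the supremum in the lemma equals

$$D_n=\sup_f\Big|\sum_x\sum_{j\le n_x}\big(f(x,\xi_{x,j})-\bar f(x)\big)\Big|.$$

So the probability is at most $\sum_n\Pr(D_n\ge T\eta)$, summed over the at most $(T+1)^{|\mathcal X|}$ deterministic count vectors $n$ with total $T$. This is a union bound and involves no conditioning on the counts.

Fix $n$. The $T$ points $(x,\xi_{x,j})$ in $D_n$ are independent; call them $z_1,\dots,z_T$. Shift $\mathcal F$ so that $|f|\le K/2$. Let $(z_i')$ be an independent copy of $(z_i)$, and let $\sigma_i$ be independent uniform signs. For $\lambda>0$,

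$$\mathbb Ee^{\lambda D_n}\le\mathbb E\exp\Big(\lambda\sup_f\Big|\sum_i\sigma_i\big(f(z_i)-f(z_i')\big)\Big|\Big)\le\mathbb E\exp\Big(2\lambda\sup_f\Big|\sum_i\sigma_if(z_i)\Big|\Big).$$

The first step uses Jensen's inequality and the symmetry between $z_i$ and $z_i'$. The second uses the triangle inequality and convexity.

Given $(z_i)$, take an $\eta/4$-cover by at most $N=\mathcal N_1(\eta/4,\mathcal F,T)$ vectors $v$, clipped to $[-K/2,K/2]^T$. The last supremum is at most $T\eta/4+\max_v|\sum_i\sigma_iv_i|$. For each $v$,

$$\mathbb E_\sigma e^{2\lambda|\sum_i\sigma_iv_i|}\le2\prod_i\cosh(2\lambda v_i)\le2e^{\lambda^2K^2T/2}.$$

Summing over $v$ and applying Markov's inequality gives

$$\Pr(D_n\ge T\eta)\le2N\,e^{-\lambda T\eta/2+\lambda^2K^2T/2}.$$

Take $\lambda=\eta/(2K^2)$. ∎

**Lemma A.2.** *Let $P$ be a transition matrix on a finite set $\mathcal X$.*

*(a) If $P$ has a unique stationary distribution $\nu$, there is a finite $\kappa(P)\ge1$ such that $\|p-\nu\|\le\kappa(P)\|p-pP\|$ for every distribution $p$.*

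*(b) If $p$ is the empirical distribution of the first $T$ states of a chain with matrix $P$, then $\Pr(\|p-pP\|\ge\eta)=O(e^{-cT})$, with constants depending only on $|\mathcal X|$ and $\eta>0$.*

*Proof.* (a) Suppose $v=vP$, where $v\ne0$ has sum zero. Then $|v|\le|v|P$ entrywise, and both sides have the same sum, so $|v|=|v|P$. Normalizing $|v|+v$ and $|v|-v$ gives two different stationary distributions, a contradiction. Hence $v\mapsto v-vP$ is injective on the finite-dimensional space of vectors with sum zero, and has a bounded inverse on its image. Apply this to $v=p-\nu$.

(b) Write the chain as $x_{t+1}=\phi(x_t,\xi_t)$ with $\xi_t$ i.i.d. uniform on $[0,1]$. For $v\in\{-1,1\}^{\mathcal X}$,

$$\sum_{t=1}^T\big(v(x_{t+1})-(Pv)(x_t)\big)=T(p-pP)v+v(x_{T+1})-v(x_1).$$

If $\|p-pP\|\ge\eta$ and $T\ge4/\eta$, some $v$ makes this at least $T\eta/2$. Apply Lemma A.1, with $K=2$, to the at most $2^{|\mathcal X|}$ functions $v\circ\phi$. The probability is at most $2(2T+2)^{|\mathcal X|}e^{-T\eta^2/128}$. ∎

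### B Proof of Theorem 3.1

Each row of $P_{a,\hat M}-P_{a,M^*}$ is an average of rows of the matrices $\hat M_h-M^*_h$, so it has norm at most $\Delta$. By Lemma A.2(a), for every mechanism $a$ and distribution $p$,

$$\|p-\nu_a\|\le\kappa(P_{a,M^*})\big(\|p-pP_{a,\hat M}\|+\Delta\big).\tag{3}$$

Let $\kappa=\max_{g\in G}\kappa(P_{g,M^*})$. Fix $a$ and write $g=g(a)$. Applying (3) to $g$ and $p_g$, and then (A3), gives

$$\|p_g-\nu_a\|\le\kappa(E_{\rm sim}+\Delta)+\alpha\delta.$$

Since $p_g-\nu_a$ has sum zero and $|\ell_a+K/2|\le K/2$,

$$|\mathcal R_{T_2}(a)-\mathcal R(a,M^*)|\le E_{\rm usr}+|(p_g-\nu_a)\ell_a|\le E_{\rm usr}+\tfrac K2\big(\kappa(E_{\rm sim}+\Delta)+\alpha\delta\big).$$

Use this at $\hat a$ and at $a^*$, together with $\mathcal R_{T_2}(\hat a)\le\mathcal R_{T_2}(a^*)$. ∎

### C Proof of Theorem 3.2

Let $q$ be the empirical distribution of the observed triples and $q^*$ their stationary distribution. By (A1), $\rho=\min_{\mathcal Z}q^*>0$. Every pair $(b,h)$ extends to a triple in $\mathcal Z$, so its marginal probability $w(b,h)$ under $q^*$ is at least $\rho$. For a model $M$ put $q_M(b,h,b')=w(b,h)M_h(b,b')$. Then $q_{M^*}=q^*$.

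The divergence $\mathrm{KL}(q\|q_M)=\sum q\log(q/q_M)$ equals a term independent of $M$ minus the average log-likelihood of $M$. The choice of $\hat M$ and the inequality $\log x\le x-1$ therefore give

$$\mathrm{KL}(q\|q_{\hat M})\le\mathrm{KL}(q\|q^*)\le\sum_{\mathcal Z}\frac{(q-q^*)^2}{q^*}\le\frac{\|q-q^*\|^2}{\rho}.$$

Pinsker's inequality states that $\|p-p'\|^2\le2\,\mathrm{KL}(p\|p')$ for any distributions $p,p'$. Hence

$$\rho\Delta\le\|q_{\hat M}-q^*\|\le\|q_{\hat M}-q\|+\|q-q^*\|\le\big(1+\sqrt{2/\rho}\big)\|q-q^*\|.$$

By both parts of Lemma A.2, applied to the chain of triples, the right side is at least $\rho\eta$ with probability $O(e^{-cT_1})$. ∎

### D Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Condition on $\hat M$ and fix $g\in G$. Let $\xi_t=(u_t,\omega_t)$, where $\omega_t$ is an independent uniform variable used to draw $b_{t+1}^g$. Then $b^g_{t+1}$ is a function of $(b^g_t,\xi_t)$. For $E_{\rm usr}$, apply Lemma A.1 to $L\circ\mathcal A$, whose members ignore $\omega_t$. For $E_{\rm sim}$, apply Lemma A.2(b) to $P_{g,\hat M}$. Finally, sum over the $m$ representatives. ∎

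*Proof of Theorem 3.4.* By Theorem 3.1, the generalization error is less than $K\alpha\delta+\theta=\epsilon$ unless

$$\Delta\ge\frac{\theta}{4K\kappa},\qquad E_{\rm sim}\ge\frac{\theta}{4K\kappa},\qquad\text{or}\qquad E_{\rm usr}\ge\frac\theta4.$$

By Theorems 3.2 and 3.3, these events have total probability at most

$$O(e^{-cT_1})+O(m\,e^{-cT_2})+2m\,(T_2+1)^{|\mathcal B|}\,\mathcal N_1(\theta/16,L\circ\mathcal A,T_2)\,e^{-T_2\theta^2/(128K^2)}.$$

Since $\mathcal N_1\ge1$, decreasing $c$ gives (1). Bound (2) follows because $e^{-cT}=O(e^{-T^{s/(1+s)}})$.

For the last assertion, let $\hat\nu_a$ be the stationary distribution of $P_{a,\hat M}$. Taking $p=\hat\nu_a$ in (3), and likewise for $a'$, gives

$$\|\nu_a-\nu_{a'}\|\le\alpha\,d_{\mathcal A}(a,a')+\big(\kappa(P_{a,M^*})+\kappa(P_{a',M^*})\big)\Delta.$$

Only $\Delta$ is random here, and by Theorem 3.2 it tends to zero in probability as $T_1\to\infty$. So (A3) holds for $M^*$. ∎

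### E Examples for Remark 2

These examples are not used in the proof. In each, $K=1$ and users are uniform on $[0,1]$.

*The covering radius cannot literally be $\epsilon$.* Take one profile and one signal. Let the losses be the constants $-1/2$ and $-9/10$ and the functions $-\mathbf 1_S(u)$ for finite $S\subset[0,1]$. Give $\mathcal A$ the metric induced by an injection into $[0,1]$. For $\epsilon=0.6$ we have $\mathcal N_1(\epsilon,L\circ\mathcal A,T_2)=1$. Yet the algorithm selects a set $S$ containing the sample, and its error is $0.9$.

*The range of $\delta$ is sharp.* Let $\mathcal B=\mathcal H=\{0,1\}$, $\mathcal A=[1/4,3/4]$, $sig(a,b,u)=\mathbf 1\{u\le a\}$ and $b_{t+1}=h_t$, with $\hat M=M^*$. Then $\nu_a(1)=a$ and $\alpha=2$. Take $G=\{1/2\}$, $\delta=1/4$, and $L(a,b,u)=-(1-\tau a)b$ for a small $\tau>0$. Here $a^*=3/4$, while $\hat a=1/4$ as soon as some $b_t=1$. The error is then $(1-\tau)/2=(1-\tau)K\alpha\delta$.

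*The representatives cannot be fitted to the users.* Keep the same agents, and take $L=-b$ and $\delta=0.1$. Index mechanisms by pairs $(a,S)$ with $S$ finite, and let the signal be $\mathbf 1\{u\le a\text{ or }u\in S\}$. Use the distance $|a-a'|+|\iota(S)-\iota(S')|$, where $\iota$ is an injection into $[0,\delta/2]$. The stationary distributions are unchanged. Take a cover by representatives with $S=\emptyset$, and add $(1/4,\{u_1,\dots,u_{T_2}\})$ as its own representative. Its trajectory equals 1 from time 2 on. With probability tending to one, the algorithm selects a mechanism within $\delta$ of it, with error at least $0.4>K\alpha\delta$.
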